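# Optimal Transport of Double Integrators beyond Equilibrium Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi and Jacobs showed that the Monge problem for a controllable linear system is solvable between compactly supported measures with densities on the equilibrium set. Their running costs are convex, strongly convex in the control, and invariant under translation by equilibria. We keep this class of costs and ask where else the measures can be placed. For the double integrator in dimension $n\ge3$, we show that their conclusion holds on an affine subspace of the state space if and only if the velocity is constant on it. On every submanifold of positive codimension along which the velocity varies, we construct a smooth cost and smooth densities with no optimal map. On the whole state space, we construct a convex $W$ such that the cost $\frac12|u|^2+W(v)$ has no optimal map between certain absolutely continuous measures arbitrarily close to equilibrium. The gradient of $W$ can have any concave modulus of continuity $\omega$ with $\int_0^1(r\omega(r))^{-1/2}dr<\infty$, and this condition is sharp.

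**Key words:** Optimal transport; Double integrator; Equilibrium measures; Non-existence of Monge maps.

## 1 Introduction

Optimal transport asks for the cheapest way to rearrange one probability distribution into another. When the distributions describe identical controlled agents, the cost of a move is the value of an optimal control problem. A basic question is whether the optimal rearrangement is a map, so that the initial state of an agent determines its destination. For absolutely continuous initial measures, this is known for linear systems with quadratic costs [4,8,12] and for Tonelli Lagrangians [6]. It is also known for control systems with a $C^2$ Hamiltonian, under further conditions on the cost [2].

Elamvazhuthi and Jacobs [5] obtained maps between measures on the equilibrium set of a linear system. These measures are singular, and the convex running cost need not be smooth. Singular measures usually make the Monge problem harder. One might therefore expect the result to extend to larger supports, and at least to absolutely continuous measures on the whole state space.

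This paper shows that it does not. For the double integrator in dimension at least three, the result holds exactly on the affine subspaces of constant velocity, which are the Galilean translates of sets of equilibria. Two different obstructions are involved.

On a submanifold of positive codimension along which the velocity varies, existence fails for a smooth cost. We build the cost so that nearby trajectories are forced to follow a chosen linear feedback. Such a feedback fixes the equilibria, but it can turn other directions enough to destroy the twist condition.

On the whole state space, smooth costs do give maps. However, a convex velocity penalty that is $C^{1,\alpha}$ for every $\alpha<1$ need not. Its optimal trajectories compress a set of positive volume injectively into a hypersurface, and then branch. We determine the exact regularity at which this becomes possible. We know of no earlier example of absolutely continuous marginals without an optimal map for a linear system with a jointly convex running cost.

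Several ingredients are borrowed. Mass splitting between submanifolds appears in [7], and the use of degree theory to find failures of twist follows [10]. Steering a transition matrix by feedback is studied in [1], following Brockett. The second construction uses Hopf's formula [9] and Lebesgue's interleaving of digits. It produces a family of curves with atomic conditional measures, in the spirit of Katok's example [11] and of [3]. The integral condition is the second-order Osgood condition known from the strong maximum principle [15].

Section 2 formulates the problem. Section 3 contains the two constructions (Theorems 3.7 and 3.9) and the classification (Theorem 3.10). Section 4 gives examples.

## 2 Background and Motivation

Let $(A,B)$ be a controllable pair, with state space $\mathbb R^d$ and equilibrium set $E=\ker A$. A running cost $L$ defines

$$c(X,Y)=\inf\Big\{\int_0^1L(\gamma,u)\,dt:\ \dot\gamma=A\gamma+Bu,\ u\in L^2,\ \gamma(0)=X,\ \gamma(1)=Y\Big\}.$$

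Throughout, $\mu$ and $\nu$ are compactly supported probability measures. The Monge problem is

$$\inf\Big\{\int c(X,T(X))\,d\mu(X):\ T_\#\mu=\nu\Big\}.\tag{1}$$

A *plan* is a measure with marginals $\mu$ and $\nu$. It is optimal if it minimizes the integral of $c$. The costs considered in [5] are the following.

**Assumption 2.1.** The running cost is a real-valued function such that

1. $L(\gamma,u)\ge\theta|u|^2$ for some $\theta>0$;
2. $L(\gamma,u)-\lambda|u|^2$ is jointly convex for some $\lambda>0$;
3. $L(\gamma+e,u)=L(\gamma,u)$ for all $e\in E$.

Our system is the **$n$-dimensional double integrator**

$$\gamma=(x,v)\in\mathbb R^{2n},\qquad \dot x=v,\qquad \dot v=u .$$

Here $E=\{v=0\}$, and the third condition says that $L$ is a function of $z=(v,u)$. We write $X_x$ and $X_v$ for the components of a state $X$.

Put $L_0(z)=\frac12|z|^2$. Let $\mathcal L$ be the set of smooth functions $L(z)$ that have positive definite Hessian everywhere and equal $L_0$ outside a compact set. They satisfy Assumption 2.1 after adding a constant, which does not affect (1).

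A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Thus $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing. A function $f$ *has modulus $\omega$* if $|f(a)-f(b)|\le C\omega(|a-b|)$ on each compact set. The relevant condition on $\omega$ is

$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=\infty.\tag{O}$$

**Our aim is to find all affine subspaces on which Assumption 2.1 guarantees a solution of (1) between measures with densities.**

## 3 Analysis

We begin with the known results that we use.

**Theorem 3.1.**

(a) [5, Proposition 3.4] Under Assumption 2.1, $c(X,Y)=h(X-Y)$ on $E\times E$, with $h$ strictly convex.

(b) [14, Theorem 1.17] If $h:\mathbb R^k\to\mathbb R$ is strictly convex and $\mu$ is absolutely continuous, the optimal plan for $h(X-Y)$ is unique and is induced by a map.

(c) [14, Theorem 1.33] If $c$ is continuous and $\mu$ has no atoms, the infimum in (1) equals the minimum over plans.

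By (c), to show that (1) has no solution it suffices to show that no optimal plan is induced by a map.

We also use standard facts of convex optimal control. Suppose that $L\in\mathcal L$, or that $L=\frac12|u|^2+V(\gamma)$ with $V\ge0$ convex and $C^1$. Then $c$ is finite and convex, and the infimum defining it is attained. A trajectory is optimal if and only if it is an *extremal*, meaning that it has a costate $p$ with

$$\dot p=-A^\top p+L_\gamma,\qquad B^\top p=L_u.\tag{2}$$

For the double integrator, this says that $\frac d{dt}L_u-L_v$ is constant.

The next result follows the usual twist argument [2,6]. It is the positive half of the regularity threshold.

**Proposition 3.2.** Assume one of the following.

(i) $(A,B)$ is controllable and $L=\frac12|u|^2+V(\gamma)$, where $V\ge0$ is convex and $C^1$, and $\nabla V$ has a modulus satisfying (O).

(ii) The system is a double integrator and $L\in\mathcal L$.

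If $\mu$ is absolutely continuous on the state space, the optimal plan is unique and is induced by a map.

**Proof.** By duality, there is a locally Lipschitz function $f(X)=\min_{Y\in\operatorname{supp}\nu}[c(X,Y)-g(Y)]$ such that all optimal plans are concentrated on pairs attaining the minimum. Take such a pair with $f$ differentiable at $X$, and let $p$ be the costate of its extremal. Vary the trajectory with its final point fixed. By (2),

$$f(X+tZ)-f(X)\le c(X+tZ,Y)-c(X,Y)\le -t\,p(0)\cdot Z+o(t).$$

Hence $p(0)=-\nabla f(X)$. It remains to show that $(\gamma(0),p(0))$ determines the extremal. In case (ii) the Hamiltonian system is smooth, so this is clear.

In case (i), let $w$ be the difference of the states of two extremals with the same initial data. Integrating the costate equation and then the state equation gives

$$|w(t)|\le m(t):=C\int_0^t(t-s)\,\omega(|w(s)|)\,ds.$$

Then $\dot m\ge0$ and $\ddot m\le C\omega(m)$, so $\dot m^2\le2Cm\,\omega(m)$. Since $m(0)=0$, condition (O) forces $m=0$. $\square$

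**Supports of positive codimension.** From now on the system is the double integrator with $n\ge3$, unless stated otherwise.

Let $L\in\mathcal L$, and consider an extremal with velocity and control $\bar z(t)$. Let $Q(X,Y)$ be the least value of $\frac12\int_0^1D^2L(\bar z)[z,z]\,dt$ over trajectories from $X$ to $Y$. We call

$$m(X,Y)=Q(X,Y)-Q(X,0)-Q(0,Y)$$

the *mixed form* of the extremal. By strict convexity and controllability, a solution of the linearized Hamiltonian system whose state vanishes at both ends is zero. Consequently $c$ is smooth, the bilinear form $m$ is nondegenerate, and $m$ is the mixed Hessian of $c$ at the endpoints of the extremal.

Let $\mathcal M\subset\mathbb R^{2n}$ be a smooth submanifold of dimension less than $2n$ on which the velocity is not locally constant. Choose $X^\circ=(x^\circ,v^\circ)\in\mathcal M$ such that $v^\circ\ne0$ and the tangent space $S$ at $X^\circ$ is not contained in $E$. Define

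$$G_L:\mathcal M\to S^*,\qquad G_L(Y)=d_Xc(X^\circ,Y)|_S.$$

Fix a basis of $S$ and a corresponding chart. The Jacobian of $G_L$ at $X^\circ$ is then $\det(m|_{S\times S})$, where $m$ is the mixed form of the extremal from $X^\circ$ to itself.

**Lemma 3.3.** Suppose that two distinct regular points of $G_L$ have the same image. Then there are $\mu,\nu$ with smooth densities on $\mathcal M$ whose optimal plan is unique and is not induced by a map.

**Proof.** Work in charts with $X^\circ=0$, and let $G_L(Y_1)=G_L(Y_2)=\xi$. For large $R$, the function

$$X\mapsto c(X,Y)-\xi\cdot X+R|X|^2$$

is strongly convex on a fixed closed ball about $0$, for all $Y$ near $Y_1$ or $Y_2$. Its minimizer $X(Y)$ satisfies $X(Y_i)=0$. By the implicit function theorem, $Y\mapsto X(Y)$ is a diffeomorphism near each $Y_i$. Let $T_1,T_2$ be the local inverses, defined on a small common ball and having disjoint images.

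Take $\mu$ with a smooth density in this ball, and put $\nu=\frac12(T_{1\#}\mu+T_{2\#}\mu)$. The terms added to $c$ have the same integral for every plan. So the only optimal plan is the one concentrated on $\{X=X(Y)\}$. It splits each $X$ equally between $T_1(X)$ and $T_2(X)$. $\square$

We will produce such points by changing the sign of the Jacobian. Let $m_\tau$ be the mixed form of $L_0$ on the time interval $[\tau,1]$, and put

$$S_0=S\cap E,\qquad N=\{Z:\ m_\tau(Z,Y)=0\text{ for all }Y\in S\}.$$

For $e\in E\setminus\{0\}$ we have $Q(e,e)=0$, so $m_\tau(e,e)<0$. Hence $S_0\cap N=\{0\}$. Since $\dim N=2n-\dim S$ and $S_0\ne S$, the subspace $S_0+N$ is proper.

Consider an $L_0$-extremal that ends at $0$ with a nonzero final costate orthogonal to $S$. Its state at time $\tau$ lies in $N$. Its velocity is analytic in time, and it is not identically zero, since otherwise the costate would vanish. We may therefore fix

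$$\tau\in(0,\tfrac12),\qquad Z_1\in N\setminus E,\qquad X_1\in S\setminus E.$$

The next lemma puts the extremal from $X^\circ$ to itself in general position.

**Lemma 3.4.** There is $L_1\in\mathcal L$, arbitrarily $C^2$-close to $L_0$, with a smooth extremal $\bar\gamma$ from $X^\circ$ to $X^\circ$ that has the following properties. Write $\bar z=(\bar v,\bar u)$ for its velocity and control, and put $P_0=\dot{\bar\gamma}(0)$ and $P_1=\dot{\bar\gamma}(\tau)$.

(a) The function $\bar u(t)\cdot v^\circ$ has positive derivative, and $\bar u\neq0$ on $[0,\tau]$.

(b) $(X_1)_v\notin\mathbb R\bar u(0)$ and $(Z_1)_v\notin\mathbb R\bar u(\tau)$.

(c) If $e\in E$ and $P_0+e\in S$, then $P_1+e\notin S_0+N$.

(d) $D^2L_1(\bar z(t))=I$ for $t\in[\tau,1]$.

**Proof.** The extremals of $L_0$ are the trajectories for which $\ddot v-v$ is constant. The one from $X^\circ$ to $X^\circ$, which we call $\gamma_0$, has velocity

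$$v_0(t)=\frac{\cosh(t-\frac12)-2\sinh\frac12}{\cosh\frac12-2\sinh\frac12}\,v^\circ .$$

It satisfies (a). We consider all curves on $[-1,2]$.

Choose $P_0=(v^\circ,\bar u(0))$ near $\dot\gamma_0(0)$ so that the first part of (b) holds. Then choose $P_1$ near $\dot\gamma_0(\tau)$ so that (c) and the second part of (b) hold. The vector $e$ in (c), if it exists, is unique modulo $S_0$. So these conditions exclude only proper affine subspaces.

On the space of $L_0$-extremals with $\gamma(1)=0$, the map $\gamma\mapsto\dot\gamma(\tau)$ is injective. Indeed, $\dot\gamma(\tau)=0$ makes $v$ a constant vector times $1-\cosh(t-\tau)$, and $v(1)=0$ then gives $v=0$. By dimension, the map is bijective. Hence there is an $L_0$-extremal $\gamma_*=(x_*,v_*)$ near $\gamma_0$ with $\gamma_*(1)=X^\circ$ and $\dot\gamma_*(\tau)=P_1$. Put $z_*=(v_*,\dot v_*)$.

Add to $x_*$ a quadratic polynomial times a fixed cutoff that equals $1$ near $0$ and vanishes for $t\ge\tau$. This gives a trajectory $\bar\gamma$ with $\bar\gamma(0)=X^\circ$ and $\dot{\bar\gamma}(0)=P_0$. It converges smoothly to $\gamma_0$ as the perturbations tend to zero, so (a) persists.

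By (a), the equation $u\cdot v^\circ=\bar u(t)\cdot v^\circ$ defines a smooth function $t=t(z)$ with $t(\bar z(t))=t$. Fix a compactly supported cutoff $\chi\geq0$ in its domain that equals $1$ near $\bar z([0,1])$. One cutoff serves for all small perturbations. With $\varrho=z_*-\bar z$ and $t=t(z)$, put

$$L_1(z)=L_0(z)+\chi(z)\Big[\int_1^t\varrho\cdot\dot{\bar z}\,ds+\varrho(t)\cdot(z-\bar z(t))\Big].$$

The added term is small in $C^2$ and vanishes where $t(z)\ge\tau$. Its gradient at $\bar z(t)$ is $\varrho(t)$. Thus $\nabla L_1(\bar z)=\nabla L_0(z_*)$ on $[0,1]$, and $\bar\gamma$ is an extremal of $L_1$. $\square$

Call a smooth $F:[0,\tau]\to\mathbb R^{n\times n}$ *admissible* if $F\bar u=\dot{\bar u}$. Let $\Phi_F$ be the transition matrix on $[0,\tau]$ of the system $\dot x=v$, $\dot v=F(t)v$. It belongs to the affine space

$$\mathcal A=\{\Phi:\ \Phi|_E=\mathrm{id},\ \Phi P_0=P_1\}.$$

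For $\Phi\in\mathcal A$, define $D(\Phi)=\det\big(m_\tau(\Phi\,\cdot,\cdot)|_{S\times S}\big)$.

**Lemma 3.5.** $D(\Phi_F)$ takes both signs as $F$ ranges over the admissible matrices.

**Proof.** Put $S_1=S\cap(E+\mathbb RP_0)$. By Lemma 3.4(b), we can choose a basis $X_1,\dots,X_r$ of a complement of $S_1$ in $S$ that starts with $X_1$. Extend it to a basis $X_1,\dots,X_{n-1}$ of $\mathbb R^{2n}$ modulo $E+\mathbb RP_0$. The entries of the vectors $\Phi X_i$ are free coordinates on $\mathcal A$. The function $D$ is affine in each coordinate, so it is harmonic.

It is not identically zero. Indeed, by Lemma 3.4(c) and $S_0\cap N=\{0\}$, the fixed map $Z\mapsto m_\tau(\Phi Z,\cdot)|_S$ is injective on $S_1$. Since $m_\tau$ is nondegenerate, the remaining $r$ rows of the determinant can be chosen freely.

Next, the set of matrices $\Phi_F$ is open in $\mathcal A$. Given $F$, let $w_i$ be the velocity of the solution starting at $X_i$. The matrix $[\bar u,w_1,\dots,w_{n-1}]$ is invertible on $[0,\tau]$. Adding to each $w_i$ a small polynomial vanishing at $0$ changes $w_i(\tau)$ and $\int_0^\tau w_i$ by any prescribed small amounts. The perturbed curves solve the system with the admissible matrix

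$$[\dot{\bar u},\dot w_1,\dots,\dot w_{n-1}]\,[\bar u,w_1,\dots,w_{n-1}]^{-1}.$$

Finally, $D$ vanishes at some $\Phi_F$. Take a smooth curve $w_0$ in $\mathbb R^n$ with

$$w_0(0)=(X_1)_v,\qquad w_0(\tau)=(Z_1)_v,\qquad \int_0^\tau w_0\,dt=(Z_1-X_1)_x,$$

and with $w_0(\tau/2)\notin\mathbb R\bar u(\tau/2)$. Put $w=w_0+b\sin(2\pi t/\tau)$. The vectors $b$ for which $w(t)\in\mathbb R\bar u(t)$ at some time lie in the image of a smooth map of two variables. This image is null because $n\ge3$.

For any other $b$, the vectors $\bar u(t)$ and $w(t)$ are independent on $[0,\tau]$. So there is a smooth $F$ with $F\bar u=\dot{\bar u}$ and $Fw=\dot w$. Then $\Phi_FX_1=Z_1\in N$, and $D(\Phi_F)=0$. By the maximum principle, $D$ takes both signs in every neighborhood of this zero. $\square$

Let $\mathcal L_*$ be the set of $L\in\mathcal L$ that have $\bar\gamma$ as an extremal and satisfy Lemma 3.4(d). Any admissible feedback can be enforced within this class.

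**Lemma 3.6.** Let $L\in\mathcal L_*$, and let $F$ be admissible with $D(\Phi_F)\ne0$. There is $L'\in\mathcal L_*$, arbitrarily $C^1$-close to $L$, such that the Jacobian of $G_{L'}$ at $X^\circ$ has the sign of $D(\Phi_F)$.

**Proof.** Extend $F$ smoothly to $[-1,2]$. Let $\beta\ge0$ be smooth and positive exactly on $(-\infty,\tau)$. With $t=t(z)$ as above, put

$$g(z)=u-\bar u(t)-F(t)(v-\bar v(t)),\qquad \vartheta(y)=\sqrt{\eta^2+\delta^2|y|^2}-\eta,$$

$$L'(z)=L(z)+\chi(z)\,\beta(t)\,\vartheta(g(z)).$$

The function $\vartheta$ is convex, with $|\nabla\vartheta|\le\delta$ and $0\le\vartheta(y)\le\delta|y|$. So the added term is $O(\delta)$ in $C^1$ and has Hessian at least $-C\delta I$, uniformly in $\eta>0$. Fix $\delta$ small, so that $L'\in\mathcal L$.

The added term and its gradient vanish along $\bar z$, and the term is zero where $t(z)\ge\tau$. Hence $L'\in\mathcal L_*$. Since $F\bar u=\dot{\bar u}$, the integrand defining $Q$ increases by

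$$\frac{\delta^2}{2\eta}\,\beta(t)\,|u-F(t)v|^2 .$$

Let $\eta\downarrow0$. By weak compactness and lower semicontinuity, $Q(X,Y)$ increases to the minimum under the constraint $u=Fv$ on $(0,\tau)$. This minimum is a quadratic form in $X$ plus the $L_0$-cost on $[\tau,1]$ from $\Phi_FX$ to $Y$. The mixed forms therefore converge to $m_\tau(\Phi_F\,\cdot,\cdot)$, and any small $\eta$ will do. $\square$

**Theorem 3.7.** Let $n\ge3$, and let $\mathcal M\subset\mathbb R^{2n}$ be a smooth submanifold of positive codimension on which the velocity is not locally constant. There are $L\in\mathcal L$, arbitrarily $C^1$-close to $L_0$, and measures $\mu,\nu$ with smooth densities on $\mathcal M$, such that (1) has no solution.

**Proof.** Lemmas 3.4–3.6 give $L^+\in\mathcal L_*$ such that $G_{L^+}$ has positive Jacobian at $X^\circ$. Fix a closed coordinate ball about $X^\circ$ on which $G_{L^+}$ is an orientation-preserving diffeomorphism.

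Apply Lemma 3.6 again, to $L^+$. This gives costs $L^-$, converging uniformly to $L^+$, for which the Jacobian at $X^\circ$ is negative. The associated functions $c$ are smooth and convex, and they converge uniformly. Their gradients therefore converge locally uniformly [13, Theorem 25.7].

For $L^-$ close to $L^+$, it follows that $G_{L^-}$ has degree one on the ball over all values near $G_{L^-}(X^\circ)$. By Sard's theorem, one of these values is regular and has a preimage with negative Jacobian. It must then have another regular preimage. Lemma 3.3 completes the proof. $\square$

**The whole state space.** By Proposition 3.2, a counterexample here must have a nonsmooth cost. We construct one from a gradient flow with three stages. The first compresses a Cantor set of positive area onto a Cantor set of zero area. The second projects that set injectively onto a segment. In the third, every trajectory branches. The difficulty is to do this with a convex cost.

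**Proposition 3.8.** Let $n\ge3$, and suppose that $\omega$ violates (O). There are a bounded convex open set $U\subset\mathbb R^n$, a function $\Sigma\in C^1(U)$, a closed ball $O\subset U$ and a number $\varepsilon>0$ with the following properties.

(a) The function $\frac12|\nabla\Sigma|^2$ is convex and $C^1$, and its gradient has modulus $\omega$.

(b) The solutions of $\dot v=\nabla\Sigma(v)$ starting in $O$ exist on $[0,1]$ and stay in a compact subset of $U$. They form a continuous family $v(t;v_0,q)$, indexed by $v_0=v(0)\in O$ and $|q|\le\varepsilon$.

(c) We have $v(1;v_0,q)=\Lambda(\kappa(v_0),q)$. Here $\kappa:O\to\mathbb R^{n-1}$ is continuous and takes Lebesgue measure to an absolutely continuous measure. The map $\Lambda$ is a homeomorphism onto its image that preserves null sets in both directions.

(d) The map $\kappa$ is injective on a Borel set $O_0\subset O$ of positive measure.

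**Proof.** Suppose first that $n=3$. We will choose a large constant $K$, and then a small $\varepsilon$. Constants $C$ may depend on $K$ but not on $\varepsilon$. Numbered constants depend on neither.

*Step 1: the rate of compression.* Define $\rho_0(t)=0$ for $t\le0$, and for $t>0$ by

$$t=\int_0^{\rho_0(t)}\Big(2\int_0^r\omega\Big)^{-1/2}dr.$$

This is possible because (O) fails, $\int_0^r\omega\ge\frac12r\omega(r)$, and $\omega$ grows at most linearly. Then $\rho_0''=\omega(\rho_0)$.

Let $\rho$ be the convolution of $\rho_0$ with a smooth probability density that is positive exactly on $(0,1)$. Then $\rho$ is smooth and is positive exactly for $t>0$. Its second derivative is nonnegative and nondecreasing. By this monotonicity and Jensen's inequality,

$$\rho'\le t\rho'',\qquad \rho'^2\le2\rho\rho'',\qquad \rho''\le\omega(\rho)\qquad(t\ge0).\tag{3}$$

Put $k(s)=K/s^2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ for $s\le\frac94$ and to $1$ for $s\ge\frac52$. Take $a\in C_c^\infty(0,\infty)$ with

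$$a(s)=\begin{cases}-\rho'(2-s),&\frac12\le s\le2,\\ -\chi(s)\rho'(3-s),&2\le s\le3,\\ e^{k(3)-k(s)}\rho'(s-3),&3\le s\le5,\end{cases}$$

and put $b=a'+ak'$. Let $s_*=2$ for $s<2$ and $s_*=3$ for $s>2$. For $s\ne2,3$, define $r(s)=\int_{s_*}^sa>0$.

For $s\le3$ we have $ak'\ge0$, and for $s\ge3$ we have $b=e^{k(3)-k(s)}\rho''(s-3)$. Together with (3), this gives, on $[\frac12,5]\setminus\{2,3\}$,

$$b\ge-C_0\mathbf 1_{[9/4,\,5/2]},\qquad a^2\le Cr,\qquad |b|\le C\omega(r).\tag{4}$$

Let $\Theta_\theta$ be the flow of the vector field $a$. It fixes $2$ and $3$, and $\partial_\theta\,r(\Theta_\theta)=a(\Theta_\theta)^2\le Cr(\Theta_\theta)$. So for small $|\theta|$ and $s\in[1,4]\setminus\{2,3\}$,

$$|b(\Theta_\theta(s))|\le C\omega(r(s)).\tag{5}$$

*Step 2: an explicit solution of an eikonal equation.* Write $y=(s,\xi)\in\mathbb R\times\mathbb R^2$, with $1\le s\le4$ and $|\xi|\le5$. The planes $s=2$ and $s=3$ cut this region into three slabs.

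For $\alpha\in(0,1)$ with binary digits $d_j(\alpha)$, put $f(\alpha)=\sum_{j\ge1}d_j(\alpha)4^{-j}$. This function is increasing, is continuous off the dyadic rationals, and has null range. Let $e=(1,-1)/\sqrt2$. Define a convex function $g$ on a compact convex set $P\subset\mathbb R^2$ as follows.

- For $s<2$, take $P=[0,\varepsilon]^2$ and $g(p)=2\varepsilon^2\int_0^{p_1}f(t/\varepsilon)\,dt+\varepsilon^2\int_0^{p_2}f(t/\varepsilon)\,dt$.
- For $s>2$, take $P=\{qe:|q|\le\varepsilon\}$ and $g=0$.

Set $g=+\infty$ off $P$. Define

$$H(a,p)=\frac{|p|^2}{1+\sqrt{1-a^2|p|^2}},\qquad J(s,p)=\int_{s_*}^sa(t)H(a(t),p)\,dt,$$

$$\varphi(y)=\max_{p\in P}\ \{p\cdot\xi-g(p)-J(s,p)\}.$$

For small $\varepsilon$ we have $r(s)I\le D_p^2J\le3r(s)I$. So the maximizer $p(y)$ is unique, and it is characterized by $\xi-\nabla_pJ(s,p)\in\partial g(p)$. Monotonicity of $\partial g$ gives $|p(y)-p(y')|\le(|\xi-\xi'|+C\varepsilon|s-s'|)/r(s)$ within each slab. Thus $\nabla\varphi=(-aH(a,p),p)$, and within each slab

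$$|\varphi|+|\nabla\varphi|\le C\varepsilon,\qquad |\nabla\varphi(y)-\nabla\varphi(y')|\le C\min\Big\{1,\frac{|y-y'|}{r(s)}\Big\},\qquad D^2\varphi\ge-C\varepsilon I.\tag{6}$$

The last bound holds almost everywhere, because $\varphi$ is a maximum of functions satisfying it. For $2<s\le\frac{11}4$, the function $a$ does not depend on $K$ and $r$ is bounded below. So $\|D^2\varphi\|\le C_1$ there.

Now put

$$\mathcal F(s,\theta)=\int_1^{\Theta_\theta(s)}e^{k(t)}dt,\qquad \Psi(s,\theta)=\int_0^\theta b(\Theta_t(s))\,dt.$$

We have $\partial_\theta\log\mathcal F_s=b(\Theta_\theta(s))$ and $a(\Theta_\theta(s))=a(s)\,\partial_s\Theta_\theta(s)$. Hence $\mathcal F_s=e^{k(s)+\Psi}$ and $\mathcal F_\theta=a(s)\mathcal F_s$. Define $\sigma(y)=\mathcal F(s,\varphi(y))$ and $\psi(y)=\Psi(s,\varphi(y))$. Since $1-a^2H=\sqrt{1-a^2|p|^2}$, we obtain

$$\nabla\sigma=e^{k(s)+\psi}\Big(\sqrt{1-a^2|p|^2},\ ap\Big),\qquad\text{so}\qquad|\nabla\sigma|=e^{k(s)+\psi}.\tag{7}$$

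The functions $a$, $b$ and $b'$ vanish at $2$ and $3$. Therefore $\sigma$ and $\psi$ extend as $C^1$ functions across the two planes, where $\psi$ and $\nabla\psi$ vanish.

*Step 3: regularity and convexity.* Put $\beta(y)=b(\Theta_{\varphi(y)}(s))$. Then

$$\nabla\psi=\Psi_s(s,\varphi)\nabla s+\beta\nabla\varphi.$$

The functions $\Psi_s(s,\varphi)$ and $\beta$ are Lipschitz in each slab. By (5), (6) and concavity of $\omega$,

$$|\nabla\psi(y)-\nabla\psi(y')|\le C|y-y'|+C\omega(r(s))\min\Big\{1,\frac{|y-y'|}{r(s)}\Big\}\le C\omega(|y-y'|).$$

By continuity, the same bound holds across the planes, with a larger constant.

Since $\Psi(s,0)=0$, the bounds (6) also give $|\nabla\psi|\le C\varepsilon$ and $D^2\psi=\beta D^2\varphi+O(\varepsilon)$ almost everywhere. By (4), for small $\varepsilon$ the coefficient $\beta$ can be negative only where $2<s\le\frac{11}4$. Hence

$$D^2\psi\ge-(C_0C_1+C\varepsilon)I\quad\text{a.e.}\tag{8}$$

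We compensate for the negative term by a conformal change of variables. Let

$$U=\{v\in\mathbb R^3:\ \tfrac14<v_1<\tfrac34,\ v_2^2+v_3^2<\tfrac1{16}\},\qquad \iota(v)=v/|v|^2.$$

The inversion $\iota$ maps $U$ into the region of Step 2. Put $\Sigma=\sigma\circ\iota$ and $R(v)=|v|^2/v_1$. By (7),

$$\Xi:=\log|\nabla\Sigma|=KR^2-2\log|v|+\psi\circ\iota.$$

The function $R$ is convex, its Hessian vanishes only in the radial direction, and $\nabla R\cdot v=R>0$. So $D^2(R^2)\ge C_2I$ on $U$, with $C_2>0$. By (8),

$$D^2\Xi\ge(C_2K-C_3-C\varepsilon)I\quad\text{a.e.}$$

Choose $K$ large and then $\varepsilon$ small, so that the right side is positive. Off the two spheres corresponding to $s=2,3$, the function $\Xi$ is locally $C^{1,1}$, and hence locally convex. It is $C^1$ on $U$, and a segment meets the spheres in finitely many points. So $\Xi$ is convex on $U$. This proves (a), since $\frac12|\nabla\Sigma|^2=\frac12e^{2\Xi}$.

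*Step 4: the trajectories.* Under $\iota$, the equation $\dot v=\nabla\Sigma$ becomes $\dot y=|y|^4\nabla\sigma$. By (7), $\dot s$ is a positive continuous function of $y$, and

$$\frac{d\xi}{ds}=\frac{ap}{\sqrt{1-a^2|p|^2}}=(\partial_s\nabla_pJ)(s,p),\qquad p=p(y).$$

Within each slab the right side is locally Lipschitz. The curves

$$\xi(s)=w+\nabla_pJ(s,p),\qquad p\in P,\quad w\in\partial g(p),\tag{9}$$

with $p$ and $w$ constant, are solutions, and one passes through each point. So they are all the solutions in the slab. As $s\to s_*$, the curve (9) tends to $w$.

In the first slab, label these curves by $\zeta=p+w\in\mathbb R^2$. For each $i$, the numbers $p_i$ and $w_i$ are nondecreasing $1$-Lipschitz functions of $\zeta_i$. For fixed $s$, the map $\zeta\mapsto\xi$ is bi-Lipschitz. We use only labels in the open rectangle $Z=\{\zeta:p\in(0,\varepsilon)^2\}$. The corresponding curve reaches $s=2$ at a point $w\in[0,\varepsilon^2]^2$. Put $\ell=w_1+w_2\in[0,\varepsilon^2]$.

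For $s\ge2$, the sum $\xi_1+\xi_2$ stays equal to $\ell$. The continuation into the second slab is unique, because $a=0$ on $[2,\frac94]$. A curve (9) in this slab with $p=\pm\varepsilon e$ has $|\xi\cdot e|\ge\varepsilon\rho(\frac12)$ at $s=2$. This exceeds $\varepsilon^2$ for small $\varepsilon$. So our curve has $|p|<\varepsilon$ in this slab, and it reaches $s=3$ at $\xi=(\ell/2,\ell/2)$.

Its continuations into the third slab are exactly the curves

$$\xi(s)=(\ell/2,\ell/2)+\nabla_pJ(s,qe),\qquad|q|\le\varepsilon.$$

For $s>3$, the numbers $(s,\ell,q)$ are smooth coordinates on the region that these curves fill. All the curves have $|\xi|\le C\varepsilon$. For $1.4\le s\le3.8$ they therefore correspond to curves in a compact subset of $U$.

*Step 5: the labels.* Let $Z_0\subset Z$ be the set where neither $p_1/\varepsilon$ nor $p_2/\varepsilon$ is dyadic. On $Z_0$,

$$\ell=\varepsilon^2\sum_{j\ge1}\big(2d_j(p_1/\varepsilon)+d_j(p_2/\varepsilon)\big)4^{-j}.$$

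These base-four digits are not eventually constant at $0$ or $3$. So $\ell$ determines $p$, and hence $\zeta$.

Where $p_i/\varepsilon$ is not dyadic, the values of $w_i$ lie in a null set. Thus $dw_i/d\zeta_i=0$ and $dp_i/d\zeta_i=1$ almost everywhere there. It follows that $\zeta\mapsto p$ preserves Lebesgue measure on $Z_0$. In particular, $Z_0$ has positive measure near each of its points, and $\ell$ is uniformly distributed on $Z_0$.

On $Z\setminus Z_0$, some $\zeta_i$ lies in one of countably many intervals on which $w_i-\zeta_i$ is constant. By Fubini's theorem, $\ell$ has an absolutely continuous distribution there as well.

Let $t_-(s,\zeta)$ be the travel time from level $s<2$ to level $3$. Let $t_+(s,\ell,q)$ be the travel time from level $3$ to level $s>3$. Both are continuous, and both are $C^1$ in $s$ with nonzero derivative. Choose $t_0>0$ with $t_+(3.8,\ell,q)>2t_0$ for all $\ell,q$.

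Take a point of $U$ with $s=\frac32$ and $\zeta\in Z_0$, and let $\bar t$ be the value of $t_-+t_0$ there. Let $O$ be a small closed ball about this point, on which

$$1.4<s<2,\qquad\zeta\in Z,\qquad \tfrac12t_0\le\bar t-t_-\le\tfrac32t_0.$$

Define $\kappa=(\ell,\bar t-t_-)$ and $O_0=\{v_0\in O:\zeta\in Z_0\}$. Let $\Lambda(\ell,t,q)$ be the point of $U$ reached at time $t$ after level $3$ on the curve $(\ell,q)$.

The changes of variables $(s,\xi)\mapsto(s,\zeta)\mapsto(t_-,\zeta)$ and $(s,\ell,q)\mapsto(t_+,\ell,q)$ are homeomorphisms. By Fubini's theorem, they preserve null sets in both directions. This proves (b), (c) and (d) with horizon $\bar t$. Replacing $\Sigma$ by $\bar t\,\Sigma$ makes the horizon $1$.

For $n>3$, write $v=(v',v'')\in\mathbb R^3\times\mathbb R^{n-3}$. Use $\Sigma(v')+\frac12|v''|^2$ on the product of $U$ with a ball. Take for $O$ a small ball about the previous center, with $v''=0$, and append $v_0''$ to $\kappa$. $\square$

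**Theorem 3.9.** Let $n\ge3$, and suppose that $\omega$ violates (O). There is a convex $C^1$ function $W\ge0$, whose gradient has modulus $\omega$, such that the following holds for $L=\frac12|u|^2+W(v)$.

For each $\delta>0$ there is a closed ball $O_\delta\subset\{|v|<\delta\}$ with this property. If $\mu$ is absolutely continuous on $\mathbb R^{2n}$ and its velocity marginal is equivalent to Lebesgue measure on $O_\delta$, then there is an absolutely continuous $\nu$, supported in $\{|v|<\delta\}$, for which (1) has no solution.

Moreover, $W$ can be taken equal to $\frac12|v|^2$ outside any given neighborhood of $0$.

**Proof.** We first extend $W_1=\frac12|\nabla\Sigma|^2$ to $\mathbb R^n$. Choose compact convex sets $\mathcal K\subset\operatorname{int}\mathcal K'\subset\mathcal K'\subset U$ such that the trajectories of Proposition 3.8 lie in the interior of $\mathcal K$. Take $\tilde\Sigma\in C_c^1(\mathbb R^n)$ equal to $\Sigma$ near $\mathcal K'$, and put $M=\sup\frac12|\nabla\tilde\Sigma|^2$.

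Let $\max_*$ be a regularized maximum. It is smooth, convex and nondecreasing in each argument. It lies between $\max$ and $\max+1$, and it equals $\max$ when the arguments differ by at least $1$.

Mollifying a large multiple of $\operatorname{dist}(\cdot,\mathcal K)$ and subtracting a constant gives a smooth convex function $\Upsilon_0$ of linear growth, with $\Upsilon_0\le-2$ on $\mathcal K$ and $\Upsilon_0\ge M+2$ off $\operatorname{int}\mathcal K'$. For a large constant $C_*$, put

$$\Upsilon=\max{}_*\big(\Upsilon_0,\tfrac12|v|^2-C_*\big),\qquad W_*=C_*+\begin{cases}\max_*(W_1,\Upsilon)&\text{on }\mathcal K',\\ \Upsilon&\text{elsewhere.}\end{cases}$$

The two formulas agree near $\partial\mathcal K'$. So $W_*$ is convex, and its gradient has modulus $\omega$. Also,

$$W_*\ge C_*+\tfrac12|\nabla\tilde\Sigma|^2,\quad\text{with equality on }\mathcal K.\tag{10}$$

The function $\eta=W_*-\frac12|v|^2$ is nonnegative and compactly supported. Choose $R_0\ge1$ so that the open ball of radius $R_0$ about $0$ contains $\operatorname{supp}\eta\cup\mathcal K$.

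We now place copies of $\eta$ at smaller and smaller velocities. Let $v_j=2^{-j}e_1$, where $e_1$ is a unit vector, and let $\epsilon_j=2^{-j}/(4R_0)$. Put

$$W(v)=\tfrac12|v|^2+\sum_{j\ge j_0}\epsilon_j^2\,\eta\Big(\frac{v-v_j}{\epsilon_j}\Big).$$

The summands are supported in the disjoint balls $\{|v-v_j|<2^{-j}/4\}$. Each partial sum is locally convex, so $W$ is convex. Since $\epsilon_j\omega(r/\epsilon_j)\le\omega(r)$, the gradient of $W$ has modulus $\omega$. Taking $j_0$ large gives the last assertion of the theorem.

Fix $j$ so that the $j$th ball lies in $\{|v|<\delta\}$. Transfer the objects of Proposition 3.8 by $v\mapsto v_j+\epsilon_jv$, keeping their names, and let $O_\delta$ be the image of $O$. Put $\Sigma_j(v)=\epsilon_j^2\tilde\Sigma((v-v_j)/\epsilon_j)$. By (10) and $\eta\ge0$, there is a constant $c_j$ such that

$$W(v)\ge\tfrac12|\nabla\Sigma_j(v)|^2+v_j\cdot v+c_j,$$

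with equality along the transferred trajectories. Every trajectory from $X$ to $Y$ therefore satisfies

$$\int_0^1L\,dt\ \ge\ \Sigma_j(Y_v)-\Sigma_j(X_v)+v_j\cdot(Y_x-X_x)+c_j+\frac12\int_0^1|\dot v-\nabla\Sigma_j(v)|^2dt.\tag{11}$$

For $X=(x,v_0)$ with $v_0\in O_\delta$, define

$$Y(X,q)=\Big(x+\int_0^1v(t;v_0,q)\,dt,\ \Lambda(\kappa(v_0),q)\Big).$$

The infimum defining $c$ is attained. So (11) bounds $c(X,Y)$ from below by a function of $X$ plus a function of $Y$, with equality exactly when $Y=Y(X,q)$ for some $q$.

Let $X$ have law $\mu$, let $q$ be independent and uniform on $[-\varepsilon,\varepsilon]$, and let $\nu$ be the law of $Y(X,q)$. By Proposition 3.8(c) and Fubini's theorem, $\nu$ is absolutely continuous. It is supported in $\{|v|<\delta\}$. The law of $(X,Y(X,q))$ attains the lower bound. Hence every optimal plan is concentrated on pairs of this form.

Suppose that an optimal plan is induced by a map $T$. We have $\mu(\mathbb R^n\times O_0)>0$. By Lusin's theorem, there is a compact set $\mathcal C\subset\mathbb R^n\times O_0$ of positive $\mu$-measure on which $T$ is continuous and $T(X)=Y(X,q(X))$. The number $q(X)$ is unique and continuous on $\mathcal C$, because $\Lambda$ is a homeomorphism.

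Since $\kappa$ is injective on $O_0$, the compact set

$$\{(x,\kappa(v_0),q(X)):\ X=(x,v_0)\in\mathcal C\}\subset\mathbb R^{2n}$$

meets each line in the $q$-direction at most once. It is therefore null. The set $T(\mathcal C)$ is obtained from it by translating $x$ by a continuous function of $(\kappa,q)$ and then applying $\Lambda$ to $(\kappa,q)$. So $T(\mathcal C)$ is null too. But $\nu(T(\mathcal C))\ge\mu(\mathcal C)>0$, which contradicts the absolute continuity of $\nu$. $\square$

We can now state the main result.

**Theorem 3.10.** Consider the double integrator with $n\ge3$, and let $\mathcal M$ be an affine subspace of $\mathbb R^{2n}$. The following are equivalent.

(i) Problem (1) has a solution for every $L$ satisfying Assumption 2.1 and all compactly supported $\mu,\nu$ with densities on $\mathcal M$.

(ii) All points of $\mathcal M$ have the same velocity.

If only costs in $\mathcal L$ are allowed in (i), exactly one further subspace qualifies, namely $\mathcal M=\mathbb R^{2n}$.

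**Proof.** Suppose that the velocity equals $v^\circ$ on $\mathcal M$. The cost $L(v+v^\circ,u)$ also satisfies Assumption 2.1. Apply Theorem 3.1(a) to it, in the frame moving with velocity $v^\circ$. This shows that $c(X,Y)$ is a strictly convex function of $X_x-Y_x$ on $\mathcal M\times\mathcal M$. Theorem 3.1(b) then gives (i).

Suppose that the velocity is not constant on $\mathcal M$. If $\mathcal M$ is proper, Theorem 3.7 gives a counterexample with $L\in\mathcal L$. If $\mathcal M=\mathbb R^{2n}$, Theorem 3.9 with $\omega(r)=\sqrt r$ gives one satisfying Assumption 2.1. The last statement now follows from Proposition 3.2(ii). $\square$

## 4 Examples

**Nearly stationary swarms.** Let $n\ge3$. The subspace $\{v=\epsilon x\}$ has the same dimension as $E$ and tends to $E$ as $\epsilon\to0$. By Theorem 3.7, for each $\epsilon\ne0$ it carries smooth densities with no optimal map for some smooth cost.

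In Theorem 3.9, a single cost works at all scales. Given a compactly supported measure on $E$, let $\mu$ be the product of a mollification of it with a smooth density that is positive exactly on the interior of $O_\delta$. No particle moves farther than $\delta$ in position. So both marginals of the counterexample can be made arbitrarily close to the given equilibrium measure in the $\infty$-Wasserstein distance.

**Logarithmic moduli.** Let $\omega(r)=r\log^\beta(1/r)$ near $0$, with $\beta\ge0$. Condition (O) holds exactly when $\beta\le2$. For $n\ge3$, convex penalties $W\ge0$ whose gradients have this modulus thus always give optimal maps from absolutely continuous measures if $\beta\le2$, and need not if $\beta>2$. The counterexamples with $\beta>2$ are $C^{1,\alpha}$ for every $\alpha<1$.

The same threshold holds for the single integrator $\dot\gamma=u$ in $\mathbb R^n$, $n\geq3$, with cost $\frac12|u|^2+V(\gamma)$ and $V\ge0$ convex. Existence is Proposition 3.2. For the counterexample, take $V=W_*$ and repeat the last part of the proof of Theorem 3.9 without the rescaling and without the variable $x$.

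**The one-dimensional double integrator.** Theorem 3.7 needs some restriction on the dimension. Let $n=1$, $L\in\mathcal L$ and $\mathcal M=\{x=0\}$. With $p=L_u$, the linearized extremal equations have the form

$$\dot x=v,\qquad\dot v=\alpha v+\beta p,\qquad\dot p=\varkappa v-\alpha p-\lambda,$$

where $\beta(t),\varkappa(t)>0$ and $\lambda$ is constant.

If the mixed derivative of $c$ on $\mathcal M\times\mathcal M$ vanished at some point, there would be a nonzero solution with $x(0)=v(0)=p(0)=0$ and $x(1)=0$. Such a solution has $\lambda\ne0$. Since $\beta$ and $\varkappa$ are positive, $v$ then has a strict sign on $(0,1]$, which contradicts $x(1)=0$. So the mixed derivative has constant sign, and a monotone map is optimal whenever $\mu$ has no atoms.

## 5 Conclusion

For double integrators in dimension at least three, the existence theorem of [5] holds on no affine subspace other than those of constant velocity. On the whole state space, condition (O) is exactly the regularity that a convex velocity penalty needs in order to guarantee optimal maps. We have not settled the planar double integrator, or the classification for general linear systems. We also do not know whether the target in Theorem 3.9 can be smooth.

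## References

[1] M. Abdelgalil and T. T. Georgiou. Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\mathbb R)$. arXiv:2411.18766, 2024.

[2] A. Agrachev and P. Lee. Optimal transportation under nonholonomic constraints. *Trans. Amer. Math. Soc.*, 361:6019–6047, 2009.

[3] L. Ambrosio, B. Kirchheim, and A. Pratelli. Existence of optimal transport maps for crystalline norms. *Duke Math. J.*, 125:207–241, 2004.

[4] Y. Chen, T. T. Georgiou, and M. Pavon. Optimal transport over a linear dynamical system. *IEEE Trans. Automat. Control*, 62:2137–2152, 2017.

[5] K. Elamvazhuthi and M. Jacobs. Optimal transport of linear systems over equilibrium measures. arXiv:2312.10197, 2023.

[6] A. Fathi and A. Figalli. Optimal transportation on non-compact manifolds. *Israel J. Math.*, 175:1–59, 2010.

[7] W. Gangbo and R. J. McCann. Shape recognition via Wasserstein distance. *Quart. Appl. Math.*, 58:705–737, 2000.

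[8] A. Hindawi, J.-B. Pomet, and L. Rifford. Mass transportation with LQ cost functions. *Acta Appl. Math.*, 113:215–229, 2011.

[9] E. Hopf. Generalized solutions of non-linear equations of first order. *J. Math. Mech.*, 14:951–973, 1965.

[10] R. J. McCann and L. Rifford. The intrinsic dynamics of optimal transport. *J. Éc. polytech. Math.*, 3:67–98, 2016.

[11] J. Milnor. Fubini foiled: Katok's paradoxical example in measure theory. *Math. Intelligencer*, 19(2):30–32, 1997.

[12] L. Rizzi and A. J. A. Schiavoni Piazza. Linear quadratic optimal transport and interpolation inequalities. arXiv:2605.23608, 2026.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[15] J. L. Vázquez. A strong maximum principle for some quasilinear elliptic equations. *Appl. Math. Optim.*, 12:191–202, 1984.
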